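\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{\LARGE \bf A Short Proof of the Dynamic Program for a Finite Team\\ of Two Agents with Nested Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
In this paper, we revisit the team of two agents in which one agent knows everything that the other has observed and done. For a finite horizon, finite-valued variables, and independent primitive random variables, Dave and Malikopoulos showed that optimal actions can be chosen as functions of two conditional distributions and computed by a dynamic program (DP). We give a short, self-contained proof of both results under the same assumptions. It consists of one backward induction over all strategy profiles, with one minimization over continuation plans at each step. It uses no auxiliary control problem and no theorem on partially observed Markov decision processes.
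\end{abstract}

\section{Introduction}

A team is a group of agents who share one cost but act on different data \cite{radner}. How a team problem can be solved depends on its \textit{information structure} \cite{survey}. Under a \textit{classical} structure, the team acts as one controller, and the theory of partially observed Markov decision processes (POMDPs) applies \cite{kumar}. Under a \textit{quasi-classical} structure, each agent knows the data behind every action that influences her observations \cite{ho}. Under a \textit{non-classical} structure, this fails, and an action may serve as a signal as well as a control.

In this paper, we study the non-classical team of Dave and Malikopoulos \cite{dave}, in which agent $1$ has access to the memory of agent $2$, but not conversely. Their main result has two parts. First, there is an optimal strategy profile in which agent $2$ uses only her belief on the state and the private data of agent $1$, while agent $1$ uses that belief and her own belief on the state. Second, a dynamic program (DP) yields such a profile. Their proof builds one POMDP for agent $1$ by the person-by-person approach, and another for agent $2$, whose actions include prescriptions as in the common information approach \cite{nayyar}. It passes through eleven lemmas and invokes POMDP theory for each of the two problems. The same route is followed for a broader information structure in \cite{dave2}.

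Related results have been obtained in other ways. Tavafoghi, Ouyang, and Teneketzis \cite{tavafoghi} give general conditions for compressing private information, and a DP for the compressed problem. Xie, Dibangoye, and Buffet \cite{xie} studied the nested team before \cite{dave}, under the name \textit{one-sided information sharing}, by recasting it as a Markov decision process for a central planner. Peralez et al.\ \cite{peralez} treat longer hierarchies using the piecewise linearity and convexity of the planner's value function. Oliehoek et al.\ \cite{oliehoek09,oliehoek13} show that an agent in a decentralized POMDP can merge, without loss, histories that induce the same belief on the state and the other agents' histories. To reach the result of \cite{dave} with these tools, one combines a theorem that compresses private data with a theorem that solves a centralized reformulation.

Our contribution is a direct proof of that result in its original setting: a finite horizon, finite sets, and independent primitive random variables. We show by induction that the value function bounds the remaining cost of \textit{every} strategy profile, structured or not. With this hypothesis, it is enough at time $t$ to give the required form to the single action that agent $1$ takes at time $t$, whatever becomes of her later control laws. One minimization over a finite set achieves this (Lemma~\ref{lem:plan}). Thus, we need neither a filter nor a DP for agent $1$, no equivalence between control problems, and no convexity of the value function.

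The ingredients have precedents. Lemma~\ref{lem:plan} is, in substance, the nested case of the merging principle of \cite{oliehoek09,oliehoek13}, which is the closest earlier argument. Evaluating continuation plans against one another is standard \cite{hansen}, and Malik et al.\ \cite{malik} let a fully informed agent respond optimally to her partner's plan. Discarding irrelevant data by pointwise minimization goes back to Blackwell \cite{blackwell}, and Witsenhausen \cite{witsenhausen} combined it with the grouping of several stages into one. Lemma~\ref{lem:step} is the usual update of a common belief \cite{nayyar,dave}. What we add is their arrangement into one induction. Every step is proved below.

The paper is organized as follows. Section II describes the team. Section III establishes the two lemmas. Section IV states the DP and proves the main theorem. Section V closes with a discussion.

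\section{Problem Formulation}

We use the model of \cite{dave}. Time runs over $t=0,\dots,T$, with $T\in\mathbb{N}$. The state $X_t$, and the action $U_t^k$ and observation $Y_t^k$ of each agent $k\in\{1,2\}$, lie in nonempty finite sets $\mathcal{X}_t$, $\mathcal{U}_t^k$, and $\mathcal{Y}_t^k$. With $U_t^{1:2}=(U_t^1,U_t^2)$, they satisfy
\begin{align}
X_{t+1}&=f_t(X_t,U_t^{1:2},W_t), && t=0,\dots,T-1, \label{eq:state}\\
Y_t^k&=h_t^k(X_t,V_t^k), && t=0,\dots,T. \label{eq:obs}
\end{align}
The \textit{primitive random variables} $X_0$, $W_t$, $V_t^1$, $V_t^2$, over all $t$, are finite valued and mutually independent, with known distributions.

\begin{definition}
The \textit{memories} $M_t^k$ of the agents and the \textit{private data} $L_t$ of agent $1$ are
\begin{gather*}
M_t^2:=(Y_{0:t}^2,U_{0:t-1}^2),\qquad L_t:=(Y_{0:t}^1,U_{0:t-1}^1),\\
M_t^1:=(M_t^2,L_t).
\end{gather*}
They lie in the corresponding product sets $\mathcal{M}_t^k$ and $\mathcal{L}_t$.
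\end{definition}

Up to the order of its entries, $M_{t+1}^k=(M_t^k,Z_{t+1}^k)$, where the new information is $Z_{t+1}^1:=(U_t^{1:2},Y_{t+1}^{1:2})$ and $Z_{t+1}^2:=(U_t^2,Y_{t+1}^2)$.

A \textit{strategy profile} $\bg=(\bg^1,\bg^2)$ consists of control laws $g_t^k:\mathcal{M}_t^k\to\mathcal{U}_t^k$, which give $U_t^k=g_t^k(M_t^k)$. We write $\mathcal{G}$ for the finite set of all profiles, and $\bg_{0:t-1}$ for the laws of both agents before time $t$. Given nonnegative costs $c_t$, the \textit{remaining cost} at time $t$ is
\begin{equation}
\mathcal{J}_t(\bg):=\E^{\bg}\Big[\sum_{s=t}^T c_s(X_s,U_s^{1:2})\Big].
\end{equation}

\begin{problem}\label{prob}
Find a profile $\bg\in\mathcal{G}$ that minimizes $\mathcal{J}_0(\bg)$.
\end{problem}

We run all profiles on the same primitive random variables, and read identities between random variables almost surely. By \eqref{eq:state}--\eqref{eq:obs}, the pair $(X_t,M_t^1)$ is a function of $(X_0,W_{0:t-1},V_{0:t}^{1:2})$, and this function depends only on $\bg_{0:t-1}$. In particular, $(X_t,M_t^1)$ is independent of the \textit{future noise}
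\[
N_t:=(W_{t:T-1},V_{t+1:T}^{1:2}).
\]

\section{Analysis}

\subsection{The Information States}

For any $\bg\in\mathcal{G}$, the \textit{information states} of the agents are
\begin{equation}\label{eq:beliefs}
\Pi_t^1:=\Pb^{\bg}(X_t\mid M_t^1),\qquad
\Pi_t^2:=\Pb^{\bg}(X_t,L_t\mid M_t^2).
\end{equation}
Throughout, a distribution conditioned on a null event is taken to be uniform. As functions of the memories, both information states depend only on $\bg_{0:t-1}$.

Let $\Delta(\cdot)$ denote the set of distributions on a finite set. For $\pi\in\Delta(\mathcal{X}_t\times\mathcal{L}_t)$, let $\pi(l)$ be the marginal probability of $l\in\mathcal{L}_t$, and $\pi(\cdot\mid l)$ the distribution of the state given $l$. Since $M_t^1=(M_t^2,L_t)$,
\begin{equation}\label{eq:rel}
\Pi_t^1=\Pi_t^2(\cdot\mid L_t).
\end{equation}

\begin{definition}
A \textit{prescription} at time $t$ is a map $\gamma:\Delta(\mathcal{X}_t)\to\mathcal{U}_t^1$. A profile is \textit{prescriptive at time $t$} if $U_t^1=\Gamma_t(\Pi_t^1)$ for a prescription $\Gamma_t$ that is a function of $M_t^2$.
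\end{definition}

\subsection{Replanning at One Time}

In this subsection, we make a profile prescriptive at a given time $t$ without changing its past or raising its cost.

\begin{definition}
A \textit{plan} of agent $k$ at time $t$ is a tuple $a^k=(a_t^k,\dots,a_T^k)$, where $a_t^k\in\mathcal{U}_t^k$ and, for $s>t$, $a_s^k$ maps each value of $Z_{t+1:s}^k$ to an action in $\mathcal{U}_s^k$.
\end{definition}

There are finitely many plans. Because $M_s^k=(M_t^k,Z_{t+1:s}^k)$, choosing the laws $g_t^k,\dots,g_T^k$ is the same as choosing a plan $A^k$ as a function of $M_t^k$, through $A_s^k=g_s^k(M_t^k,\cdot)$.

\begin{lemma}\label{lem:plan}
For every $\bg\in\mathcal{G}$ and $t=0,\dots,T$, there is a profile $\hat{\bg}$ that differs from $\bg$ only in the laws $g_t^1,\dots,g_T^1$, is prescriptive at time $t$, and satisfies $\mathcal{J}_t(\hat{\bg})\le\mathcal{J}_t(\bg)$.
\end{lemma}

\begin{proof}
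Through \eqref{eq:state}--\eqref{eq:obs}, the state $X_t$, two plans $a^1,a^2$, and the noise $N_t$ determine the total cost from time $t$ on. Let $C(p,a^1,a^2)$ be the mean of this cost when $X_t$ has distribution $p$ and is independent of $N_t$. The function $C$ involves no profile. Under any profile, both plans $A^1,A^2$ are functions of $M_t^1$, and $N_t$ is independent of $(X_t,M_t^1)$. Hence, conditioning on $M_t^1$ gives
\begin{equation}\label{eq:static}
\mathcal{J}_t(\bg)=\E^{\bg}\big[C(\Pi_t^1,A^1,A^2)\big].
\end{equation}

For each $(p,a^2)$, fix a plan $\beta(p,a^2)$ that minimizes $C(p,\cdot,a^2)$. Obtain $\hat{\bg}$ by replacing $A^1$ with $\beta(\Pi_t^1,A^2)$, which is again a function of $M_t^1$. This leaves the pair $(\Pi_t^1,A^2)$ unchanged, so \eqref{eq:static} gives $\mathcal{J}_t(\hat{\bg})\le\mathcal{J}_t(\bg)$. The new action at time $t$ is the first entry $\beta_t(\Pi_t^1,A^2)$ of the new plan, and the prescription $\Gamma_t:=\beta_t(\cdot,A^2)$ is a function of $M_t^2$.
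\end{proof}

\begin{remark}
The proof holds fixed the plan of agent $2$. Her later observations and actions may change, and $C$ accounts for this. Thus, signaling needs no separate treatment.
\end{remark}

The person-by-person result \cite[Theorem 1]{dave} follows at once. We record it, although it is not used below.

\begin{corollary}
For every $\bg^2$, some minimizer $\bg^1$ of $\mathcal{J}_0(\cdot,\bg^2)$ selects $U_t^1$ as a function of $(M_t^2,\Pi_t^1)$ at all $t=0,\dots,T$.
\end{corollary}

\begin{proof}
Take any minimizer and apply Lemma~\ref{lem:plan} at $t=0,\dots,T$ in turn. Each application preserves $\bg^2$ and all earlier laws, information states, and costs, and does not raise the remaining cost.
\end{proof}

\subsection{One Step under a Prescription}

In this subsection, we describe the transition used by the DP. Let $t<T$ and $\theta=(\pi,\gamma,u^2)$, where $\pi\in\Delta(\mathcal{X}_t\times\mathcal{L}_t)$, $\gamma$ is a prescription, and $u^2\in\mathcal{U}_t^2$. We write $\Pb_\theta$ and $\E_\theta$ for probability and expectation in the following experiment:
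\begin{enumerate}
\item Draw $(X_t,L_t)$ from $\pi$ and, independently, draw $(W_t,V_{t+1}^{1:2})$ from its given distribution.
\item Set $U_t^1=\gamma\big(\pi(\cdot\mid L_t)\big)$ and $U_t^2=u^2$.
\item Generate $X_{t+1}$ and $Y_{t+1}^{1:2}$ by \eqref{eq:state}--\eqref{eq:obs}, and set $L_{t+1}=(L_t,U_t^1,Y_{t+1}^1)$.
\end{enumerate}
The corresponding Bayes update is
\begin{equation}
F_t(\theta,y):=\Pb_\theta(X_{t+1},L_{t+1}\mid Y_{t+1}^2=y).
\end{equation}
Neither $\Pb_\theta$ nor $F_t$ involves a profile.

\begin{lemma}\label{lem:step}
Let $\bg$ be prescriptive at a time $t<T$, and let $\Theta_t:=(\Pi_t^2,\Gamma_t,U_t^2)$. Under $\bg$, given $M_t^2$, the variables in steps 1)--3) have distribution $\Pb_{\Theta_t}$. Moreover,
\begin{equation}\label{eq:filter}
\Pi_{t+1}^2=F_t(\Theta_t,Y_{t+1}^2).
\end{equation}
\end{lemma}

\begin{proof}
Condition on a value $m$ of $M_t^2$ with positive probability. This fixes $\Theta_t=(\pi,\gamma,u^2)$. Step 1) holds by \eqref{eq:beliefs} and the independence of $N_t$ from $(X_t,M_t^1)$, step 2) by \eqref{eq:rel}, and step 3) by the model. Since $M_{t+1}^2=(m,u^2,Y_{t+1}^2)$, conditioning further on $Y_{t+1}^2$ gives \eqref{eq:filter}.
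\end{proof}

\section{The Dynamic Program}

In this section, we state the DP of \cite{dave} and prove its optimality together with the structural result.

\subsection{The Value Functions}

At time $T$, the DP minimizes over one action at a time. For $p\in\Delta(\mathcal{X}_T)$ and $\pi\in\Delta(\mathcal{X}_T\times\mathcal{L}_T)$, let
\begin{align}
J_T^1(p,u^2)&:=\min_{u^1\in\mathcal{U}_T^1}\sum_{x}p(x)\,c_T(x,u^1,u^2), \label{eq:JT1}\\
J_T(\pi)&:=\min_{u^2\in\mathcal{U}_T^2}\sum_{l}\pi(l)\,J_T^1\big(\pi(\cdot\mid l),u^2\big). \label{eq:JT2}
\end{align}
For $t=T-1,\dots,0$ and $\theta=(\pi,\gamma,u^2)$, let
\begin{align}
Q_t(\theta)&:=\E_\theta\big[c_t(X_t,U_t^{1:2})+J_{t+1}\big(F_t(\theta,Y_{t+1}^2)\big)\big], \label{eq:Q}\\
J_t(\pi)&:=\min_{\gamma,\,u^2}Q_t(\pi,\gamma,u^2). \label{eq:J}
\end{align}
The last minimum is attained, because $\gamma$ enters only through its values at the finitely many points $\pi(\cdot\mid l)$.

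Fix any minimizers $g_T^{*1}(p,u^2)$ in \eqref{eq:JT1}, $g_T^{*2}(\pi)$ in \eqref{eq:JT2}, and $\big(\psi_t^*(\pi),g_t^{*2}(\pi)\big)$ in \eqref{eq:J}. Put $\psi_T^*(\pi):=g_T^{*1}\big(\cdot,g_T^{*2}(\pi)\big)$. We say that a profile \textit{follows the DP at time $t$} if
\begin{equation}\label{eq:form}
U_t^1=\psi_t^*(\Pi_t^2)(\Pi_t^1),\qquad U_t^2=g_t^{*2}(\Pi_t^2).
\end{equation}
Once $\bg_{0:t-1}$ is given, \eqref{eq:form} defines feasible laws at time $t$, since $\Pi_t^2$ is then a known function of $M_t^2$, and $(\Pi_t^1,\Pi_t^2)$ of $M_t^1$. Proceeding forward in time, we can therefore extend any $\bg_{0:t-1}$ to a profile that follows the DP at times $t,\dots,T$. Let $\bg^*$ be the profile obtained from $t=0$.

\subsection{Optimality of the Dynamic Program}

\begin{theorem}\label{thm}
For the finite team of Section II, every $t=0,\dots,T$, and every $\bg\in\mathcal{G}$:

1) The remaining cost satisfies
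\begin{equation}\label{eq:main}
\mathcal{J}_t(\bg)\ge\E^{\bg}\big[J_t(\Pi_t^2)\big].
\end{equation}

2) Equality holds if $\bg$ follows the DP at times $t,\dots,T$.

Consequently, $\bg^*$ solves Problem~\ref{prob}. Under this profile, $U_t^1$ is a function of $(\Pi_t^1,\Pi_t^2)$ and $U_t^2$ is a function of $\Pi_t^2$, for all $t$.
\end{theorem}

\begin{proof}
We prove 1) and 2) for all $\bg\in\mathcal{G}$ by backward induction. At time $T$, we condition first on $M_T^1$, and then on $M_T^2$ using \eqref{eq:rel}, to obtain
\begin{align}
\mathcal{J}_T(\bg)&=\E^{\bg}\Big[\sum_x\Pi_T^1(x)\,c_T(x,U_T^{1:2})\Big] \nonumber\\
&\ge\E^{\bg}\big[J_T^1(\Pi_T^1,U_T^2)\big] \nonumber\\
&=\E^{\bg}\Big[\sum_l\Pi_T^2(l)\,J_T^1\big(\Pi_T^2(\cdot\mid l),U_T^2\big)\Big] \nonumber\\
&\ge\E^{\bg}\big[J_T(\Pi_T^2)\big]. \label{eq:base}
\end{align}
If $\bg$ follows the DP at time $T$, its actions attain the minima in \eqref{eq:JT1}--\eqref{eq:JT2}, and both inequalities are equalities.

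Let $t<T$, and assume 1) and 2) at time $t+1$. If $\bg$ is prescriptive at time $t$, then the induction hypothesis, Lemma~\ref{lem:step}, and \eqref{eq:J} give, in this order,
\begin{align}
\mathcal{J}_t(\bg)&\ge\E^{\bg}\big[c_t(X_t,U_t^{1:2})+J_{t+1}(\Pi_{t+1}^2)\big] \nonumber\\
&=\E^{\bg}\big[Q_t(\Pi_t^2,\Gamma_t,U_t^2)\big] \nonumber\\
&\ge\E^{\bg}\big[J_t(\Pi_t^2)\big]. \label{eq:chain}
\end{align}
A profile that follows the DP at times $t,\dots,T$ is prescriptive at time $t$ with $\Gamma_t=\psi_t^*(\Pi_t^2)$, and makes both inequalities equalities. This proves 2). For an arbitrary $\bg$, take $\hat{\bg}$ from Lemma~\ref{lem:plan} and apply \eqref{eq:chain} to it:
\[
\mathcal{J}_t(\bg)\ge\mathcal{J}_t(\hat{\bg})\ge\E^{\hat{\bg}}\big[J_t(\Pi_t^2)\big]=\E^{\bg}\big[J_t(\Pi_t^2)\big].
\]
The equality holds because $\hat{\bg}_{0:t-1}=\bg_{0:t-1}$. This proves 1).

At $t=0$, the right side of \eqref{eq:main} is the same for all profiles, and $\bg^*$ attains it. Thus, $\bg^*$ is optimal, and it has the stated form by \eqref{eq:form}.
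\end{proof}

\begin{remark}
Parts 1) and 2) give \cite[Theorem 3]{dave}, where the bound is stated only for profiles that already have the structural form. The last assertion is the structural result \cite[(36)--(37)]{dave}. It also gives \cite[Theorem 2]{dave}, since every pair of prescription and control strategies of agent $2$ induces a profile in $\mathcal{G}$. The chain \eqref{eq:base} gives the results for the final time step \cite[Lemmas 10 and 11]{dave}.

Two conventions differ without affecting these statements. In \cite{dave}, $\Pi_t^2$ is also conditioned on past prescriptions, which are functions of $M_t^2$. Prescriptions there form a finite set, which we recover by identifying those that agree on the finitely many values that $\Pi_t^1$ takes under profiles in $\mathcal{G}$.
\end{remark}

\section{Discussion and Conclusions}

In this paper, we proved the structural result and the DP of \cite{dave} for a finite team of two agents with nested information by one backward induction. The saving comes from stating \eqref{eq:main} for all profiles. The profile $\hat{\bg}$ of Lemma~\ref{lem:plan} need not be prescriptive after time $t$, yet the induction hypothesis applies to it. For this reason, we never have to show that $\Pi_t^1$ evolves recursively, is a controlled Markov process, or is independent of the strategies.

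The proof also locates the role of nesting. Agent $1$ knows the plan of agent $2$, so her belief on the state is all she needs to compare her own plans. Plans appear only in the proof, and the DP and its computational cost are those of \cite{dave}. We have not treated infinite horizons, infinite sets, or the broader information structure of \cite{dave2}.

\end{document}
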